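\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\intd}{\,\mathrm{d}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sharp bounds on the number of measurement times for 4D-var data assimilation with linear autonomous parabolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
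We ask at how many times a linear autonomous parabolic system must be measured in order to reach the optimal cost of continuous-time 4D-var up to a factor $1+\varepsilon$. The factor is required in expectation over the random choice of times and for all square integrable data. Let $\alpha$ be the trust coefficient, assumed small, and $L=\log(1/\alpha)$. For a self-adjoint coercive second order operator with Dirichlet conditions, unconstrained controls and $\varepsilon\le1$, the optimal number is of order $L/\varepsilon$ if the whole domain is observed. It is of order $L^2/\varepsilon$ if a subdomain is observed, provided that its boundary and the diffusion matrix are regular at one interior point. For the one-dimensional heat equation with a point sensor, there is a sharp threshold at $L^2/\pi^2$ times. Below it, the best factor grows like a power of $1/\alpha$, which we determine. Above it, the factor is asymptotically at most $2$. The lower bounds hold for all adaptive strategies, while the upper bounds use explicit randomly shifted grids that do not depend on the data. The upper bounds also cover convex control constraints and, with $\varepsilon^{-2}$ in place of $\varepsilon^{-1}$ up to logarithms, global minimizers for a class of time-analytic nonlinear models.
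\end{abstract}

\noindent\textbf{Keywords:} Data assimilation, initial control, measurement times, partial observation, randomized quadrature, lower bounds

\smallskip
\noindent\textbf{MSC Classification:} 49M41, 65M32, 65Y20, 93B07, 35K10

\section*{Novelty statement}
The contributions of this work are the following.
\begin{itemize}
\item We construct a random time grid on which standard weighted 4D-var is almost as good as continuous-time 4D-var, for analytic semigroups and arbitrary square integrable data. Its size does not depend on the dimension of the state space or the observation space (Theorem~\ref{thm:upper}).
\item For single sensors with a regular spectral measure, we find the exact threshold for the number of measurements and the exponent of the loss below it. No adaptive strategy improves on either (Theorem~\ref{thm:threshold}).
\item We show, in every space dimension, that leaving a smooth region unobserved, however small, raises the optimal number of measurement times from order $\log(1/\alpha)$ to order $\log^2(1/\alpha)$. The diffusion matrix has to be H\"older continuous at one point of the interface (Theorem~\ref{thm:region}).
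\end{itemize}

\section{Introduction}
\subsection{Problem statement and objective}
Let $y(t;v)$ solve the parabolic problem $y_t+\A y=f$, $y(0)=v$ in a Hilbert space $H$, and let $C$ be an observation operator with values in a Hilbert space $Y$. Given data $y^{(d)}$, a background guess $y^{(b)}$ and a trust coefficient $\alpha>0$, continuous-time 4D-var selects the minimizer $u\in\Uad\subseteq H$ of
\begin{equation}\label{eq:J}
J(v)=\frac12\int_0^T\|Cy(t;v)-y^{(d)}(t)\|_Y^2\intd t+\frac\alpha2\|v-y^{(b)}\|_H^2 .
\end{equation}
In practice the data is read at finitely many times $t_1,\dots,t_N$, and one minimizes
\begin{equation}\label{eq:Jmu}
J_\mu(v)=\frac12\sum_{j=1}^Nw_j\|Cy(t_j;v)-y^{(d)}(t_j)\|_Y^2+\frac\alpha2\|v-y^{(b)}\|_H^2,\qquad \mu=\sum_{j=1}^Nw_j\delta_{t_j},
\end{equation}
with weights $w_j>0$. Gr\"a\ss le and Marquardt \cite{GM} ask for the best times when measurements are costly and $N$ has to be small. For $C=I$, they rewrite the optimality system of \eqref{eq:J} as an elliptic space-time problem and refine a time grid with an a-posteriori estimator. This estimator involves $y^{(d)}$ and its derivatives on the whole window, so it uses the information that the measurements are meant to supply. It also does not say how many measurements are necessary. Sparse observations, measurement errors and constraints are left open in \cite{GM}.

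Our objective is to answer the question when every reading of the data is counted. Let $R_N$ be the infimum of all $R$ for which some strategy with $N$ readings produces a control $\hat u$ with
\[
\E J(\hat u)\le R\,J(u)\qquad\text{for all square integrable data }y^{(d)}.
\]
The strategy may be randomized and adaptive, and it need not use \eqref{eq:Jmu}. The expectation refers only to its own random choices. Model errors and measurement errors are arbitrary, except that they do not depend on these choices. We write
\[
N_\varepsilon=\min\{N\ge1\mid R_N\le1+\varepsilon\},\qquad L=\log(1/\alpha),
\]
and study small $\alpha$ with the system and $T$ fixed. For $\Uad=H$ we prove the following.

Let $\A$ be a self-adjoint coercive second order operator on a bounded domain $\Omega$ with Dirichlet conditions, and let $C$ be the restriction to $\omega\subseteq\Omega$. Then, uniformly in $0<\varepsilon\le1$,
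\[
N_\varepsilon\asymp\frac{L}{\varepsilon}\quad\text{if }\omega=\Omega,\qquad\qquad
N_\varepsilon\asymp\frac{L^2}{\varepsilon}\quad\text{if $\omega$ has a regular edge in $\Omega$}.
\]
A regular edge exists, for instance, if $\omega$ is a $C^{1,\gamma}$ domain near one point of $\partial\omega\cap\Omega$ and the diffusion matrix is H\"older continuous there.

For a single sensor satisfying the spectral condition \eqref{eq:S} with exponent $\beta$, put $N_*=L^2/(2\pi^2\beta)$. A point sensor for the one-dimensional heat equation has $\beta=1/2$. If $N/N_*\to\theta\in(0,\infty)$ as $\alpha\to0$, then
\[
R_N=\alpha^{-(1-\sqrt\theta)+o(1)}\quad(\theta<1),\qquad
1+\frac1\theta-o(1)\le R_N\le1+\frac1{\lceil\theta\rceil-1}+o(1)\quad(\theta>1).
\]
All upper bounds are obtained by solving \eqref{eq:Jmu} on grids that are drawn before the first measurement.

\subsection{Paper organization}
Section~\ref{sec:framework} fixes the setting and compares the minimizers of \eqref{eq:J} and \eqref{eq:Jmu}. Section~\ref{sec:grid} constructs the grids, proves the upper bounds and extends them to nonlinear models. Section~\ref{sec:lower} contains the lower bounds and the two main results, Theorems~\ref{thm:threshold} and~\ref{thm:region}.

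\subsection{Related work}
Error analyses of parabolic data assimilation such as \cite{BO,DSW,GM} take the data as given on a space-time cylinder. The passage to discrete times is studied in dynamical sampling \cite{AHP} and, for finite-dimensional systems with bounded errors, in \cite{Bar}.

The closest work is that of Wu \cite{Wu}. It treats exactly observable discrete-time systems with a positive evolution operator whose Gramian has condition number at most $k$. A weighted design that preserves observability for this whole class needs asymptotically $\pi^{-2}\log k$ times per unit of $\log t$, and a trapezoidal rule in $\log t$ attains this density. Inserting $k=t/\alpha$ and integrating formally gives our constant $1/(2\pi^2)$. Our systems are not exactly observable, and we approximate the minimizer for arbitrary data as well as the Gramian. Moreover, our lower bounds hold for each fixed PDE and against adaptive strategies.

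Guarantees for arbitrary data are known in randomized least squares. For $n$ unknowns and scalar measurements, order $n/\varepsilon$ samples suffice and are necessary in the worst case \cite{CP}. Any fixed oversampling factor gives a bounded ratio \cite{DC}. See \cite{CM} for weighted sampling and \cite{Avron,Gajjar} for regularized and constrained versions in terms of an effective dimension. For finitely many sensors, the eigenvalues of the Gramian decay root-exponentially \cite{GK,Op}, so an upper bound of order $L^2/\varepsilon$ is to be expected from these works in that case. Sharp root-exponential asymptotics for Hankel matrices go back to Widom \cite{Wi}, and Lemma~\ref{lem:subspace} is an estimate of that type. For distributed observations, counting unknowns gives the wrong answer: for $C=I$, order $\alpha^{-d/2}$ eigenvalues of the Gramian exceed $\alpha$.

Our grid combines random shifts \cite{CrP}, the double exponential substitution \cite{TM}, and the tapered exponential clustering \cite{TNW} known from rational approximation and quadrature. Optimal root-exponential rates for deterministic quadrature in Hardy spaces are due to Andersson \cite{An}. Bounding randomized methods from below by an average case is Bakhvalov's technique \cite{Ba}, and Gaussian noise is used for this purpose in \cite{CP}.

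\section{Framework for assimilation from finitely many measurements}\label{sec:framework}
This section introduces the analyticity assumption, the admissible strategies and an elementary perturbation bound.

\subsection{Notation and governing dynamics}
The spaces $H$ and $Y$ are real and separable. Except in Section~\ref{sec:nonlinear}, the set $\Uad$ is nonempty, closed and convex. Data are square integrable Borel functions $(0,T]\to Y$. We assume that $Cy(\cdot;y^{(b)})$ is such a function. Subtracting it from the data and translating $\Uad$, we may take $f=0$ and $y^{(b)}=0$. Then $Cy(t;v)=S(t)v$ with $S(t)=Ce^{-t\A}$.

We write $\|\cdot\|_{L^2}$ and $\|\cdot\|_\mu$ for the norms of $L^2(0,T;Y)$ and $L^2(\mu;Y)$, and set
\[
\en v^2=\|Sv\|_{L^2}^2+\alpha\|v\|^2,\qquad \en v_\mu^2=\|Sv\|_\mu^2+\alpha\|v\|^2 .
\]
The dual norm of $\en\cdot$ is $\|\cdot\|_*$. The letters $c,K$ and the symbols $\lesssim,\asymp$ refer to positive constants which may change from line to line. They never depend on $\alpha,\varepsilon,N$, on the data, or on the parameters $m,n,W$ introduced below.

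Fix $0<\beta\le1$ and $0<\varphi\le\pi/2$, with $\varphi<\pi/2$ if $\beta<1$. Let
\[
D_\varphi=\{z\in\mathbb C\mid |\arg z|<\varphi,\ |z-1|<1\}.
\]
Let $\X$ be the space of all $g:(0,T]\to Y$ for which $z\mapsto g(Tz)$ extends holomorphically to $D_\varphi$, with values in the complexification of $Y$, such that
\[
[g]^2:=T\sup_{z\in D_\varphi}|z|^{1-\beta}\|g(Tz)\|^2<\infty .
\]
Our standing assumption is
\begin{equation}\label{eq:A}
Sv\in\X\quad\text{and}\quad[Sv]^2\le M\|v\|^2\qquad\forall v\in H.\tag{A}
\end{equation}
If $\A$ is self-adjoint and nonnegative and $C$ is bounded, \eqref{eq:A} holds with $\varphi=\pi/2$, $\beta=1$ and $M=T\|C\|^2$. If $-\A$ generates any analytic semigroup and $C$ is bounded, it holds with $\beta=1$ and some $\varphi$. Exponents $\beta<1$ allow unbounded observation operators.

\subsection{Measurement strategies}
\begin{definition}[Strategy]
A strategy with $N$ readings draws a random seed independently of the data. For $j=1,\dots,N$ it chooses $t_j\in(0,T]$ as a measurable function of the seed and the earlier readings, and reads $y^{(d)}(t_j)$. It then returns $\hat u\in\Uad$ as a measurable function of the seed and all readings.
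\end{definition}
The times need not increase, which only strengthens the lower bounds. Since $J'(u)(v-u)\ge0$ on $\Uad$, we have
\begin{equation}\label{eq:excess}
\en{v-u}^2\le2\big(J(v)-J(u)\big)\qquad\forall v\in\Uad,
\end{equation}
with equality if $\Uad=H$. Thus a bound on $\E J(\hat u)/J(u)$ also controls the distance between $\hat u$ and $u$.

\begin{remark}[Need for randomization]
Let $\Uad=H$, and suppose that a deterministic strategy returns $\hat u\neq0$ for some data. Multiply the data by smooth cutoffs that equal one at the $N$ reading times and have shrinking support. The output does not change, while $J(u)\to0$. Hence a deterministic strategy with a finite ratio always returns the background guess.
\end{remark}

\begin{lemma}[Perturbation bound]\label{lem:pert}
Let $\hat u$ minimize $J_\mu$ over $\Uad$, and let $\en v^2\le\Theta\en v_\mu^2$ for all $v\in H$, where $\Theta\ge1$. Put $r=Su-y^{(d)}$ and $\xi(v)=\langle Sv,r\rangle_\mu-\langle Sv,r\rangle_{L^2}$. Then $2(J(\hat u)-J(u))\le\Theta^2\|\xi\|_*^2$.
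\end{lemma}
\begin{proof}
Let $e=\hat u-u$. The two variational inequalities give $J'(u)e\ge0$ and
\[
0\ge J_\mu'(\hat u)e=J'(u)e+\xi(e)+\en e_\mu^2 .
\]
Therefore
\[
2\big(J(\hat u)-J(u)\big)=2J'(u)e+\en e^2\le2\Theta J'(u)e+\en e^2\le2\Theta\|\xi\|_*\en e-\en e^2\le\Theta^2\|\xi\|_*^2.\qedhere
\]
\end{proof}

\section{Construction of a random time grid}\label{sec:grid}
The grid has two tasks. It must integrate rough data correctly on average, and each of its realizations must integrate model trajectories almost exactly. Section~\ref{sec:quad} achieves both, Section~\ref{sec:upper} derives the error estimates, and Section~\ref{sec:nonlinear} treats nonlinear models.

\subsection{The shifted grid}\label{sec:quad}
\begin{definition}[Shifted grid]\label{def:grid}
For $n\ge3$ put $b=\sqrt{4\pi\varphi/\beta}$, $\rho=b\sqrt n$ and
\[
\hat\tau(x)=1-\exp\big(-\rho\,e^{b\sqrt x-\rho}\big).
\]
Let $\tau:[0,n]\to[0,1]$ be the increasing bijection that equals $\hat\tau(1)x^{1/\beta}$ on $[0,1]$, equals $\hat\tau$ on $[1,n-1]$ and is affine on $[n-1,n]$. For $\zeta\in(0,1)$ define
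\[
\mu_\zeta=\sum_{j=0}^{n-1}T\tau'(j+\zeta)\,\delta_{T\tau(j+\zeta)} .
\]
The $(m,n)$-grid is $\mu=\frac1m\sum_{k=1}^m\mu_k$, where $\mu_k=\mu_{\zeta_k}$ and the shifts $\zeta_1,\dots,\zeta_m$ are independent and uniform on $(0,1)$. It uses $mn$ times.
\end{definition}
The substitution $t=T\tau(x)$ shows that $\E\int F\intd\mu_k=\int_0^TF\intd t$ for every integrable $F$.

\begin{lemma}[Quadrature error]\label{lem:quad}
There is $c_0=c_0(\varphi,\beta)$ such that for all $n\ge3$, $\zeta\in(0,1)$ and $g\in\X$,
\[
\big|\|g\|_{\mu_\zeta}^2-\|g\|_{L^2}^2\big|\le E_n[g]^2,\qquad E_n:=c_0\,n\,e^{-\sqrt{4\pi\varphi\beta n}} .
\]
\end{lemma}
\begin{proof}
Let $[g]=1$ and $F(z)=T\langle g(Tz),g(Tz)\rangle$, where the inner product is extended bilinearly. Then $F$ is holomorphic on $D_\varphi$ and $|F(z)|\le|z|^{\beta-1}$. We have to bound the error of the rule for $\int_0^1F$ by $K\rho^2e^{-\beta\rho}$. Note that $\rho\ge b\sqrt3$.

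\emph{End pieces.} Put $x_-=\zeta+\frac12$, $x_+=\zeta+n-\frac32$ and $p_\pm=b\sqrt{x_\pm}$. For $b\sqrt{n-3/2}\le p\le\rho$ we have $\rho-p\le3b^2/(2\rho)$, and hence
\begin{equation}\label{eq:right}
p\ge\rho-b,\qquad\rho e^{p-\rho}\ge\rho-\tfrac32b^2 .
\end{equation}
So $1-\hat\tau(n-\frac32)\lesssim e^{-\rho}$, while $\hat\tau(\frac32)\lesssim\rho e^{-\rho}$. The term $j=0$ of the rule is at most $\hat\tau(1)^\beta/\beta$, and $F$ is uniformly bounded on $[\hat\tau(n-\frac32),1]$. Thus the terms $j=0$ and $j=n-1$, and the integrals over $(0,\hat\tau(x_-))$ and $(\hat\tau(x_+),1)$, are all $\lesssim\rho e^{-\beta\rho}$.

\emph{Continuation.} Let $s=p+iq$ with $p_-\le p\le p_+$ and $|q|<\varphi$. Put
\[
x=s^2/b^2,\qquad\nu=\rho e^{s-\rho},\qquad z=\hat\tau(x)=1-e^{-\nu}.
\]
The map $\nu\mapsto1-e^{-\nu}$ sends the right half-plane into the disc $|z-1|<1$ and preserves the positive axis. By the Schwarz--Pick lemma for the half-plane, it does not increase the hyperbolic distance to that axis. Hence $|\arg z|\le|q|$ and $z\in D_\varphi$. If $\beta<1$, we also use $|z|\ge1-e^{-|\nu|\cos\varphi}\gtrsim\min\{1,|\nu|\}$. Since $\mathrm dz/\mathrm ds=\nu e^{-\nu}$, we obtain in both cases
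\begin{equation}\label{eq:integrand}
\Big|F(z)\frac{\mathrm dz}{\mathrm ds}\Big|\lesssim\max\{|\nu|^\beta,|\nu|\}\,e^{-\Re\nu}\lesssim\rho\,e^{\beta(p-\rho)}e^{-\Re\nu}.
\end{equation}

\emph{Contour integral.} Fix $\varphi'\in(\varphi/2,\varphi)$. Let $\gamma_\pm$ be the polygon with vertices $p_-$, $p_-\pm i\varphi'$, $p_+\pm i\varphi'$, $p_+$. The residue theorem with the kernel $\cot\pi(x-\zeta)$ gives
\[
\sum_{j=1}^{n-2}\hat\tau'(j+\zeta)F(\hat\tau(j+\zeta))-\int_{\hat\tau(x_-)}^{\hat\tau(x_+)}F\intd z
=\sum_\pm\int_{\gamma_\pm}\frac{F(z)}{e^{\mp2\pi i(x-\zeta)}-1}\,\frac{\mathrm dz}{\mathrm ds}\intd s .
\]
We claim that the modulus of the denominator is $\gtrsim e^{2\pi|\Im x|}=e^{\beta p|q|/\varphi}$. On the horizontal sides this holds because the exponent is bounded away from zero. On the vertical sides we have $|\Re x-x_\pm|=q^2/b^2\le1/8$ and $x_\pm-\zeta\in\mathbb Z+\frac12$. So the exponential has negative real part there, and the claim follows.

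By \eqref{eq:integrand}, the horizontal sides contribute $\lesssim\rho^2e^{-\beta\rho}$ in the limit $\varphi'\uparrow\varphi$. The left sides contribute $\lesssim\rho e^{-\beta\rho}$, because $p_-\lesssim1$. On the right sides, \eqref{eq:right} and the concavity of the cosine yield
\[
\Re\nu+\frac{\beta p_+|q|}\varphi\ge\beta\rho\Big(\cos q+\frac{2|q|}\pi\Big)-K\ge\beta\rho-K .
\]
So they contribute $\lesssim\rho e^{-\beta\rho}$ as well.
\end{proof}

\subsection{Error estimates}\label{sec:upper}
\begin{theorem}[Quasi-optimality for arbitrary data]\label{thm:upper}
Assume \eqref{eq:A}, let $\mu$ be the $(m,n)$-grid, and put $\kappa=ME_n/\alpha$. For all data and every nonempty closed convex $\Uad$, the minimizer $\hat u$ of $J_\mu$ satisfies
\[
\E J(\hat u)\le\min\Big\{1+\frac{(1+\kappa)^3}m,\ 9(1+\kappa)\Big\}\,J(u).
\]
In particular, if $n\ge\theta L^2/(4\pi\varphi\beta)$ with a fixed $\theta>1$, then $\kappa\to0$ as $\alpha\to0$, and the factor is at most $1+(1+o(1))/m$.
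\end{theorem}
\begin{proof}
Lemma~\ref{lem:quad} gives $|\en v_{\mu_k}^2-\en v^2|\le\kappa\alpha\|v\|^2$ for every shift. Hence
\[
\en v^2\le(1+\kappa)\en v_\mu^2,\qquad\|Sv\|_{\mu_k}^2\le(1+\kappa)\en v^2 .
\]
Let $r$ and $\xi$ be as in Lemma~\ref{lem:pert}. The functionals $\ell_k(v)=\langle Sv,r\rangle_{\mu_k}$ are independent, have the mean $\langle Sv,r\rangle_{L^2}$, and satisfy $\|\ell_k\|_*^2\le(1+\kappa)\|r\|_{\mu_k}^2$. As $\|\cdot\|_*$ is a Hilbert norm,
\[
\E\|\xi\|_*^2\le\frac1m\E\|\ell_1\|_*^2\le\frac{1+\kappa}m\|r\|_{L^2}^2\le\frac{1+\kappa}m\,2J(u).
\]
Lemma~\ref{lem:pert} now gives the first bound.

For the second, put $\J=\sqrt{2J}$ and $\J_\mu=\sqrt{2J_\mu}$. The triangle inequality gives $\en{\hat u-u}_\mu\le\J_\mu(\hat u)+\J_\mu(u)\le2\J_\mu(u)$, and so
\[
\J(\hat u)\le\J(u)+\en{\hat u-u}\le\J(u)+2\sqrt{1+\kappa}\,\J_\mu(u).
\]
Since $\E J_\mu(u)=J(u)$, Minkowski's inequality completes the proof.
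\end{proof}

For self-adjoint $\A\ge0$ and bounded $C$, one grid with slightly more than $L^2/(2\pi^2)$ times therefore gives the factor $2+o(1)$. If the whole state is observed, far fewer times suffice.

\begin{theorem}[Full observation]\label{thm:full}
Suppose that $t\mapsto\|S(t)v\|$ is nonincreasing and bounded by $\|v\|$ for each $v$. Put
\[
h=\frac{\log(1+T/\alpha)}N,\qquad t_j=\alpha\big(e^{h(j-1+\zeta_j)}-1\big),\qquad w_j=h(\alpha+t_j),
\]
with independent uniform $\zeta_1,\dots,\zeta_N\in(0,1)$. Then $\E J(\hat u)\le(1+he^{4h})J(u)$ for all data.
\end{theorem}
\begin{proof}
Let $I_j$ be the range of $t_j$. These intervals partition $(0,T)$ up to their endpoints, and $\E[w_jF(t_j)]=\int_{I_j}F$. We have $\alpha+|I_1|=\alpha e^h$ and $|I_{j+1}|\le e^{2h}w_j$. Monotonicity thus gives $\en v^2\le e^{2h}\en v_\mu^2$. It also gives $(\alpha+t)\|S(t)v\|^2\le\en v^2$. So the functional $v\mapsto w_j\langle S(t_j)v,r(t_j)\rangle$ has squared dual norm at most $hw_j\|r(t_j)\|^2$. By independence, $\E\|\xi\|_*^2\le h\|r\|_{L^2}^2\le2hJ(u)$, and Lemma~\ref{lem:pert} applies.
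\end{proof}

\subsection{Nonlinear dynamics}\label{sec:nonlinear}
In this subsection $\Uad\subseteq H$ is any nonempty set. In \eqref{eq:J} and \eqref{eq:Jmu} we replace $Cy(\cdot;v)$ by a square integrable Borel function $\Phi(v)$, which may depend nonlinearly on $v$.

\begin{theorem}[Nonlinear models]\label{thm:nonlinear}
Suppose that $\Phi(v)-\Phi(v')\in\X$ and $[\Phi(v)-\Phi(v')]^2\le M\|v-v'\|^2$ for all $v,v'\in\Uad$. Let $\mu$ be the $(m,n)$-grid with $\kappa=ME_n/\alpha\le1/2$. If $\hat u$ is a measurably chosen global minimizer of $J_\mu$, then
\[
\E J(\hat u)\le\big(1+8m^{-1/2}+12\sqrt\kappa\big)^2\inf_{\Uad}J .
\]
Thus $O(\varepsilon^{-2}\log^2(1/(\alpha\varepsilon)))$ times give the factor $1+\varepsilon$ for $\alpha\le\frac12$ and $\varepsilon\le1$.
\end{theorem}
\begin{proof}
Fix any $u\in\Uad$. Put $r=\Phi(u)-y^{(d)}$, $g_v=\Phi(v)-\Phi(u)$ and $\varrho(v)^2=\|g_v\|_{L^2}^2+\alpha\|v-u\|^2$, so that $E_n[g_v]^2\le\kappa\varrho(v)^2$. With independent random signs $\sigma_k$, let
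\[
Z=\sup_{v\ne u}\frac{|\langle g_v,r\rangle_\mu-\langle g_v,r\rangle_{L^2}|}{\varrho(v)},\qquad
Z'=\sup_{v\ne u}\frac{|\sum_k\sigma_k\langle g_v,r\rangle_{\mu_k}|}{m\,\varrho(v)} .
\]
By continuity, both suprema may be taken over a countable set. The symmetrization inequality gives $\E Z^2\le4\E Z'^2$.

Fix the shifts. Lemma~\ref{lem:quad} implies $|\langle g,r\rangle_{\mu_k}|\le\|r\|_{\mu_k}(\|g\|_{L^2}+\sqrt{E_n}[g])$ on $\X$. The Hahn--Banach theorem, applied to the diagonal of $L^2\times\X$, yields $r_k\in L^2(0,T;Y)$ with
\[
\|r_k\|_{L^2}\le\|r\|_{\mu_k},\qquad|\langle g,r\rangle_{\mu_k}-\langle g,r_k\rangle_{L^2}|\le\sqrt{E_n}\,\|r\|_{\mu_k}[g]\quad\forall g\in\X .
\]
Hence $Z'\le\|\frac1m\sum_k\sigma_kr_k\|_{L^2}+\sqrt\kappa\|r\|_\mu$. Averaging over the signs and then over the shifts, we get $(\E Z^2)^{1/2}\le2(m^{-1/2}+\sqrt\kappa)\J(u)$.

From $J_\mu(\hat u)\le J_\mu(u)$ and Lemma~\ref{lem:quad} we obtain $\J(\hat u)^2-\J(u)^2\le\kappa\varrho(\hat u)^2+2Z\varrho(\hat u)$. Since $\varrho(\hat u)\le\J(\hat u)+\J(u)$, it follows that $(1-\kappa)\J(\hat u)\le(1+\kappa)\J(u)+2Z$. Now apply Minkowski's inequality and take the infimum over $u$.
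\end{proof}

\begin{example}[Navier--Stokes equations]
Consider the two-dimensional Navier--Stokes equations on a smooth bounded domain, with no-slip conditions and a time-independent force in $L^2$. Let $H$ and $V$ be the solenoidal $L^2$ and $H^1_0$ spaces, let $\Uad$ be a closed ball of $V$, and let $C$ be bounded on $H$. Time analyticity (\cite{FT}, \cite[Chapter 12]{CF}) and the uniform bound in $V$ provide $s_0,\phi_0>0$, $\phi_0<\pi/2$, with the following property. All solutions starting in $\Uad$ extend holomorphically to $\{t+se^{i\phi}\mid t>0,\ 0\le s<s_0,\ |\phi|<\phi_0\}$ and are uniformly bounded there in the complexification of $V$.

By Ladyzhenskaya's inequality, the difference $e$ of two solutions satisfies
\[
\partial_s\|e\|_H^2+c\|e\|_V^2\le K\|e\|_H^{1/2}\|e\|_V^{3/2}
\]
along the real axis and along these segments. The inequalities of Young and Gronwall give $\|e(z)\|_H\lesssim\|e(0)\|_H$ on $TD_\varphi$ for small $\varphi$. Global minimizers exist because $\Uad$ is compact in $H$. So Theorem~\ref{thm:nonlinear} applies with $\beta=1$.
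\end{example}

\section{Lower bounds for adaptive strategies}\label{sec:lower}
From now on the model is linear and $\Uad=H$. Section~\ref{sec:info} reduces lower bounds to the construction of suitable trajectories. These are built for a single sensor in Section~\ref{sec:sensor} and for a subdomain in Section~\ref{sec:region}.

\subsection{Information in one measurement}\label{sec:info}
One reading may contain infinitely many numbers. The next lemma chooses noise that limits the trace of its Fisher information to one. We denote the nuclear norm by $\|\cdot\|_1$. For an operator on $\R^n$, it is at most the sum of the norms of the columns.

\begin{lemma}[Information bound]\label{lem:info}
Let $V:\R^n\to H$ be linear, $B(t)=S(t)V$ and $0<\eta<1$. Suppose that
\[
\|Ba\|_{L^2}\ge|a|\quad\text{and}\quad\alpha\|Va\|^2\le\eta^2|a|^2\qquad\forall a\in\R^n,
\]
and put $\Gamma^2=\int_0^T\|B(t)\|_1^2\intd t$.
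\begin{enumerate}[label=(\roman*)]
\item For all $N\ge1$, we have $\displaystyle R_N\ge1+\frac{1-\eta}N\cdot\frac{n^2}{\Gamma^2+\eta n^2}$.
\item If $Y=\R$ and $N<n$, then $R_N\ge1/(\eta^2n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Pi$ be the linear map $y^{(d)}\mapsto u$. Equality in \eqref{eq:excess} with $v=0$ shows $\en{\Pi y^{(d)}}^2=\|y^{(d)}\|_{L^2}^2-2J(u)$. Hence $\Pi$ is a contraction. For the data $Ba$, the comparison $J(u)\le J(Va)$ gives
\begin{equation}\label{eq:Pi}
\en{\Pi Ba}^2\ge(1-\eta^2)|a|^2 .
\end{equation}
Take a strategy with ratio $R$. For random data independent of its seed, \eqref{eq:excess} implies
\begin{equation}\label{eq:avg}
\E\en{\hat u-u}^2\le(R-1)\,\E[2J(u)].
\end{equation}

(i) Let $a$ be centered Gaussian with covariance $(n/\eta)I$. Divide $(0,T]$ into cells $I_k$ of equal length $h$. Let $B_k=\sum_ls_{kl}\,e_{kl}\otimes f_{kl}$ be a singular value decomposition of the mean of $B$ over $I_k$, with $s_{kl}>0$, $e_{kl}\in Y$ and $f_{kl}\in\R^n$. With independent standard Gaussians $\zeta_{kl}$, define
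\[
y^{(d)}(t)=B_ka+r_k\quad(t\in I_k),\qquad r_k=\sum_l\big(\|B_k\|_1s_{kl}\big)^{1/2}\zeta_{kl}\,e_{kl}.
\]
By Jensen's inequality, $\sum_kh\,\E\|r_k\|^2=\sum_kh\|B_k\|_1^2\le\Gamma^2$. The cell means converge to $B$ in $L^2$ as $h\to0$. Thus
\begin{equation}\label{eq:cost}
\E[2J(u)]\le\E[2J(Va)]\le\Gamma^2+\eta n^2+o(1).
\end{equation}
The normal equation gives $\en{\Pi(1_{I_k}r_k)}^2\le\alpha^{-1}h\|r_k\|^2\int_{I_k}\|S(t)\|^2\intd t$, and $\|S\|^2$ is integrable by \eqref{eq:A}. The $r_k$ are independent and centered. Consequently $\E\en{u-\Pi Ba}^2\to0$ as $h\to0$.

The first reading in $I_k$ reveals the numbers $\langle f_{kl},a\rangle$ with independent Gaussian errors of variance $\|B_k\|_1/s_{kl}$. Further readings in $I_k$ reveal nothing new. Given the seed, each choice of a cell is determined by the earlier readings, so it adds no factor to the likelihood. Conditionally on the seed and all readings, $a$ is therefore Gaussian with a covariance $\Sigma$ given by
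\[
\Sigma^{-1}=\frac\eta nI+\sum_{k\text{ visited}}\ \sum_l\frac{s_{kl}}{\|B_k\|_1}f_{kl}\otimes f_{kl}.
\]
This matrix has trace at most $\eta+N$, and hence $\operatorname{tr}\Sigma\ge n^2/(N+\eta)$. The conditional mean minimizes the mean square error, so \eqref{eq:Pi} yields
\[
\E\en{\hat u-\Pi Ba}^2\ge\frac{(1-\eta^2)n^2}{N+\eta}\ge\frac{(1-\eta)n^2}N .
\]
Insert this and \eqref{eq:cost} into \eqref{eq:avg}, and let $h\to0$.

(ii) Take $y^{(d)}=Ba$ with a standard Gaussian $a$. After $N<n$ scalar readings, the conditional covariance of $a$ is an orthogonal projection of rank at least one. So the left side of \eqref{eq:avg} is at least $1-\eta^2$, while $\E[2J(u)]\le\eta^2n$. This gives $R\ge1+(1-\eta^2)/(\eta^2n)\ge1/(\eta^2n)$.
\end{proof}

\subsection{Sharp threshold for a single sensor}\label{sec:sensor}
Let $Y=\R$, let $\A$ have an orthonormal eigenbasis $(\psi_k)$ with eigenvalues $\lambda_k\ge0$, and let
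\[
S(t)v=\sum_kc_ke^{-\lambda_kt}\langle v,\psi_k\rangle,\qquad c_k=C\psi_k .
\]
The spectral measure of the sensor is $\sigma=\sum_kc_k^2\delta_{\lambda_k}$. We assume that, for some $\beta\in(0,1]$ and $q>0$ and all large $\lambda$,
\begin{equation}\label{eq:S}
\sigma([0,\lambda])\lesssim\lambda^{1-\beta},\qquad\sigma\big([\lambda,\lambda+\lambda(\log\lambda)^{-3}]\big)\ge\lambda^{1-\beta}(\log\lambda)^{-q}.\tag{S}
\end{equation}
Then $\|S(z)\|^2=\int e^{-2\lambda\Re z}\intd\sigma\lesssim(\Re z)^{\beta-1}$ for $0<\Re z\le2T$. Hence \eqref{eq:A} holds for every $\varphi<\pi/2$.

\begin{lemma}[Well observed subspace]\label{lem:subspace}
Under \eqref{eq:S}, for all large $n$ there is an $n$-dimensional subspace of $H$ on which
\[
\|Sv\|_{L^2}^2\ge\exp\big(-\pi\sqrt{2\beta n}-2n^{1/4}\big)\|v\|^2 .
\]
\end{lemma}
\begin{proof}
Put $b=\pi\sqrt{2/\beta}$ and
\[
\lambda(s)=\exp\big(n^{1/4}+b(\sqrt n-\sqrt s)\big),\qquad\Lambda_i=\lambda\big([i-\tfrac23,i-\tfrac13]\big),\quad i=1,\dots,n.
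\]
The logarithmic length of $\Lambda_i$ lies between $b/(6\sqrt n)$ and $b$. On $\Lambda_i$ we have $n^{1/4}\le\log\lambda\lesssim\sqrt n$. So \eqref{eq:S} gives $\sigma(\Lambda_i)\ge n^{-K}\lambda^{1-\beta}$ for $\lambda\in\Lambda_i$. The vectors $v_i=\sigma(\Lambda_i)^{-1/2}\sum_{\lambda_k\in\Lambda_i}c_k\psi_k$ are orthonormal. For $v=\sum_ja_jv_j$ with $|a|=1$, the observation is
\[
g(t)=\sum_ja_j\sigma(\Lambda_j)^{-1/2}\int_{\Lambda_j}e^{-\lambda t}\intd\sigma(\lambda).
\]

The point $\lambda(j)$ separates $\Lambda_j$ from $\Lambda_{j+1}$. Consider the Blaschke product
\[
\mathcal B(\lambda)=\prod_{j=1}^{n-1}\frac{\lambda-\lambda(j)}{\lambda+\lambda(j)} .
\]
By omitting factors and choosing the overall sign, we obtain a product $\mathcal B_a$ with $a_j\mathcal B_a\ge0$ on $\Lambda_j$ for all $j$. It satisfies $|\mathcal B_a|\ge|\mathcal B|$ on $(0,\infty)$. Choose $i$ with $a_i^2\ge1/n$. By the Paley--Wiener theorem, $F(\lambda)=\mathcal B_a(\lambda)\sqrt{2\lambda(i)}/(\lambda+\lambda(i))$ is the Laplace transform of a unit vector of $L^2(0,\infty)$. Testing $g$ with this vector gives $\sum_ja_j\sigma(\Lambda_j)^{-1/2}\int_{\Lambda_j}F\intd\sigma$, in which all terms are nonnegative. Keeping only the $i$-th term, we find
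\begin{equation}\label{eq:test}
\|g\|_{L^2(0,\infty)}^2\ge a_i^2\,\sigma(\Lambda_i)\min_{\Lambda_i}F^2\ge n^{-K}\min_{\lambda\in\Lambda_i}\lambda^{-\beta}\mathcal B(\lambda)^2 .
\end{equation}

Let $\ell(x)=\log\coth(|x|/2)$. This function decreases in $|x|$, decays exponentially, and has $\int_\R\ell=\pi^2/2$. For $s\in[i-\frac23,i-\frac13]$ we have $-\log|\mathcal B(\lambda(s))|=\sum_j\ell(b(\sqrt j-\sqrt s))$. The two terms with $j$ nearest to $s$ are $O(\log n)$. By monotonicity, the others sum to at most
\[
\int_0^\infty\ell\big(b(x-\sqrt s)\big)\,2x\intd x\le\frac{\pi^2\sqrt s}b+K=\frac{\beta b\sqrt s}2+K .
\]
Thus $\mathcal B(\lambda(s))^2\ge n^{-K}e^{-\beta b\sqrt s}$. The right side of \eqref{eq:test} is therefore at least $n^{-K}\exp(-\beta b\sqrt n-\beta n^{1/4})$, where $\beta b=\pi\sqrt{2\beta}$.

Finally, $g(t)^2\le\sigma([0,\lambda(0)])e^{-2\lambda(n)t}$. So the integral of $g^2$ over $(T,\infty)$ is at most $\exp(K\sqrt n-2Te^{n^{1/4}})$, which is negligible.
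\end{proof}

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Assume \eqref{eq:S} and $\Uad=H$, and put $N_*=L^2/(2\pi^2\beta)$. Let $\alpha\to0$ and $N/N_*\to\theta\in(0,\infty)$.
\begin{enumerate}[label=(\roman*)]
\item If $\theta<1$, then $R_N=\alpha^{-(1-\sqrt\theta)+o(1)}$.
\item If $\theta>1$, then $\displaystyle1+\frac1\theta\le\liminf R_N\le\limsup R_N\le1+\frac1{\lceil\theta\rceil-1}$.
\end{enumerate}
Consequently, for each fixed $\varepsilon>0$,
\[
\max\{1,1/\varepsilon\}\le\liminf\frac{N_\varepsilon}{N_*}\le\limsup\frac{N_\varepsilon}{N_*}\le\lfloor1/\varepsilon\rfloor+1 .
\]
In particular, $N_\varepsilon\sim N_*$ for every $\varepsilon>1$.
\end{theorem}
\begin{proof}
Suppose that $n/N_*\to\theta'>0$. Then the quantity $\kappa$ of Theorem~\ref{thm:upper} equals $\alpha^{-1+\sqrt{2\varphi\theta'/\pi}+o(1)}$, and $\varphi$ may be fixed arbitrarily close to $\pi/2$. The upper bound in (i) follows with $m=1$ and $n=N$. For (ii), take $m=\lceil\theta\rceil-1$ and $n=\lfloor N/m\rfloor$. Then $\theta'>1$, so $\kappa\to0$ for a suitable $\varphi$.

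For the lower bounds let $\theta'<1$. Parametrize the subspace of Lemma~\ref{lem:subspace} by a map $V$ with $\|SVa\|_{L^2}=|a|$. Lemma~\ref{lem:info} applies with $\eta^2=\alpha^{1-\sqrt{\theta'}+o(1)}$. As $B(t)$ has rank at most one, its nuclear and Hilbert--Schmidt norms agree, so $\Gamma^2=n$. Lemma~\ref{lem:info}~(ii) with $n=N+1$ proves the lower bound in (i). Since $\eta n\to0$, Lemma~\ref{lem:info}~(i) gives $\liminf R_N\ge1+\theta'/\theta$, and we let $\theta'\uparrow1$. The bounds for $N_\varepsilon$ follow because $R_N$ is nonincreasing in $N$.
\end{proof}

\begin{example}[Heat equation on an interval]
Let $\A=-\nu\partial_x^2$ on $(0,1)$ with Dirichlet conditions, as in the experiments of \cite{GM}. The window in \eqref{eq:S} contains $\asymp\lambda^{1/2}(\log\lambda)^{-3}$ consecutive eigenvalues.

For a point sensor at any $x_0\in(0,1)$, we have $c_k=\sqrt2\sin(k\pi x_0)$, and $c_k^2+c_{k+1}^2$ is bounded away from zero. So $\beta=1/2$, and the threshold is $L^2/\pi^2$.

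The coefficients $c_k=k^{-1/2}/\log(k+1)$ define a bounded sensor with $\beta=1$. Hence the constant $1/(2\pi^2)$, which Theorem~\ref{thm:upper} provides for all bounded $C$ and self-adjoint $\A\ge0$, cannot be lowered.
\end{example}

\subsection{Observation on a subdomain}\label{sec:region}
Let $\Omega\subset\R^d$ be a bounded domain, $H=L^2(\Omega)$, and
\[
\A v=-\nabla\cdot(A\nabla v)+a_0v
\]
with Dirichlet conditions. We assume that $A$ and $a_0$ are bounded and measurable, that $A$ is symmetric and uniformly positive definite, and that the associated form is coercive on $H^1_0(\Omega)$. Let $C$ be the restriction to a measurable set $\omega\subseteq\Omega$, and $Y=L^2(\omega)$.

\begin{definition}[Regular edge]
The set $\omega$ has a regular edge if there are $x_0\in\Omega$, $\gamma\in(0,1]$ and a half-space $P$ with $x_0\in\partial P$ such that
\[
|A(x)-A(x_0)|\lesssim|x-x_0|^\gamma\quad(x\in\Omega),\qquad\big|(\omega\mathbin{\triangle}P)\cap\{|x-x_0|<r\}\big|\lesssim r^{d+\gamma}\quad(r>0).
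\]
\end{definition}
After an affine change of variables, we may assume $x_0=0$, $A(0)=I$ and $P=\{x_1>0\}$. We write $\|\cdot\|_P$ for the norm of $L^2(P)$.

The lower bound rests on the following effect. An initial state hidden behind the edge can produce a short pulse in the observed region at a prescribed later time. A pulse of relative duration $1/W$ needs an initial state of size only $e^{KW}$. The regularization thus permits $W\asymp L$. This gives order $L$ distinct pulses on each of order $L$ time scales.

\begin{lemma}[Delayed pulse]\label{lem:pulse}
For every sufficiently large odd integer $W$, there is a solution $\Psi$ of $\Psi_t=\Delta\Psi$ on $(0,\infty)\times\R^d$, continuous up to $t=0$, such that
\begin{gather}
|\Psi|+\sqrt{1+t}\,|\nabla\Psi|\le e^{KW}(1+t)^{-1-d/2}e^{-c|x|^2/(1+t)},\label{eq:crude}\\
\int_0^\infty\|\Psi(t)\|_P^2\intd t=1,\qquad\sqrt t\,\|\Psi(t)\|_P\lesssim\sqrt W\,(1+W|\log t|)^{-5/4}.\label{eq:local}
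\end{gather}
\end{lemma}
\begin{proof}
\emph{The signal on the edge.} The function $k(\xi)=\sin(W\arcsin\xi)/(W\xi)$ is a polynomial of degree $W-1$. It satisfies $k(0)=1$ and $|k|\le\min\{1,1/(W|\xi|)\}$ on $[-1,1]$. For $t\ge0$ put
\[
\xi=\frac{t-1}{t+1},\qquad s=W(t-1),\qquad g(t)=t^2(1+t)^{-11/2}k(\xi)^4 .
\]
Then $|k(\xi)|\le2(1+t)/(1+|s|)$, and Bernstein's inequality gives $|\partial_tk(\xi)|\le W/(\sqrt t(1+t))$. Set $\tilde g(s)=g(t)$ for $s\ge-W$ and $\tilde g(s)=0$ otherwise. Then $\tilde g\in C^1(\R)$ and
\begin{equation}\label{eq:signal}
\tilde g\ge0,\qquad\tilde g(0)=2^{-11/2},\qquad|\tilde g(s)|+|\tilde g'(s)|\lesssim(1+|s|)^{-3}.
\end{equation}

\emph{An initial state that produces it.} We have $g(t)=\sum_{j=0}^{4W+1}q_j(1+t)^{-1/2-j}$, where $\sum_jq_jy^j=(1-y)^2y^3k(1-2y)^4$. This polynomial is bounded by one on $[0,1]$, so $|q_j|\le e^{KW}$ by the Bernstein--Walsh and Cauchy inequalities. Put
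\[
G(t,x)=(1+t)^{-1/2}e^{-x^2/(4+4t)},\qquad F=\sum_j\frac{(-1)^jq_j}{(1/2)_j}\,\partial_t^jG,
\]
where $(1/2)_j=\prod_{l=1}^j(l-\frac12)\ge2^{-j}j!$. Then $F$ solves the one-dimensional heat equation, is even in $x$, and $F(t,0)=g(t)$. Cauchy's estimate on the circle $|t|=1/2$ gives $|\partial_x^l\partial_t^jG(0,x)|\lesssim2^jj!\,e^{-x^2/8}$ for $l\le3$.

Since $g(0)=g'(0)=0$, the even function $F(0,\cdot)$ vanishes to fourth order at $x=0$. Hence $v=2F(0,\cdot)1_{\{x<0\}}$ belongs to $C^3(\R)$, with $|v^{(l)}|\le e^{KW}e^{-x^2/8}$ for $l\le3$. Let $w$ be the heat evolution of $v$ on $\R$. As the heat kernel is even, $w(t,0)=F(t,0)=g(t)$. Differentiating $v$ for $t\le1$ and the kernel for $t\ge1$, we get
\begin{equation}\label{eq:w}
|\partial_x^lw|\le e^{KW}(1+t)^{-(1+l)/2}e^{-cx^2/(1+t)},\qquad l\le3 .
\end{equation}

\emph{The solution on the observed side.} On $x>0$, the function $w$ is the bounded solution with zero initial values and boundary values $g$. In the variables $s$ and $X=\sqrt Wx$, the function $\tilde w=W^{-1}w_t$ is therefore
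\[
\tilde w(s,X)=\int_{-\infty}^s\mathcal K(s-s',X)\,\tilde g'(s')\intd s',\qquad\mathcal K(s,X)=\frac X{\sqrt{4\pi s^3}}\,e^{-X^2/(4s)} .
\]
In $L^2(0,\infty)$ we have $\|\mathcal K(s)\|\asymp s^{-3/4}$ and $\|\partial_s\mathcal K(s)\|\asymp s^{-7/4}$. For $s\le2$ we estimate the integral directly with \eqref{eq:signal}. For $s>2$ we split it at $s'=s/2$ and integrate by parts on $s'<s/2$. In both cases,
\begin{equation}\label{eq:decay}
\|\tilde w(s)\|_{L^2(0,\infty)}\lesssim(1+|s|)^{-7/4}.
\end{equation}
The Fourier transform of $\mathcal K(\cdot,X)1_{\{s>0\}}$ at frequency $\varsigma$ is $e^{-X\sqrt{i\varsigma}}$. With $\hat g$ the Fourier transform of $\tilde g$, Plancherel's theorem gives
\[
\int_\R\|\tilde w(s)\|^2\intd s=\frac1{2\pi\sqrt2}\int_\R|\varsigma|^{3/2}|\hat g(\varsigma)|^2\intd\varsigma\gtrsim1 .
\]
The last step holds because \eqref{eq:signal} implies $\hat g(0)\gtrsim1$ and $|\hat g'|\lesssim1$. By \eqref{eq:decay}, the range $s>W$, that is $t>2$, contributes only $O(W^{-5/2})$ to this integral.

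\emph{Normalization.} Define $\Psi(t,x)=c_WW^{-1/4}w_t(t,x_1)\prod_{l=2}^dG(t,x_l)$. Then
\[
\|\Psi(t)\|_P^2=c_W^2\,W\,\|\tilde w(s)\|^2\Big(\frac{2\pi}{1+t}\Big)^{(d-1)/2}.
\]
So the normalization in \eqref{eq:local} holds with some $c_W\asymp1$. The bound in \eqref{eq:local} follows from \eqref{eq:decay} and the inequality
\[
\sqrt t\,(1+W|t-1|)^{-7/4}\lesssim(1+W|\log t|)^{-5/4},
\]
which one checks separately on $(0,\frac12]$, $[\frac12,1]$ and $[1,\infty)$. Finally, \eqref{eq:crude} follows from \eqref{eq:w} and $w_t=w_{xx}$.
\end{proof}

We now move the pulse to an early time $T_0$ and transfer it to the given operator and domains. Put
\[
\Psi_{T_0}(t,x)=T_0^{-(d+2)/4}\,\Psi\big(t/T_0,\,x/\sqrt{T_0}\big).
\]
This scaling preserves the norm of $L^2((0,\infty)\times P)$.

\begin{lemma}[Transfer of the pulse]\label{lem:transfer}
Let $\omega$ have a regular edge and let $0<T_0\le1$. There is $v\in H$ with $\|v\|^2\le e^{KW}/T_0$ such that $Sv$, extended by zero outside $(0,T)\times\omega$, satisfies
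\[
\|Sv-1_P\Psi_{T_0}\|_{L^2((0,\infty)\times\R^d)}\le e^{KW}T_0^{\gamma/4}.
\]
The constant $K$ does not depend on $T_0$.
\end{lemma}
\begin{proof}
Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Put $v=\chi\Psi_{T_0}(0)$. The bound on $\|v\|$ follows from \eqref{eq:crude}. The difference $e=\chi\Psi_{T_0}-e^{-t\A}v$ vanishes at $t=0$ and solves $e_t+\A e=F$ with
\[
F=-\nabla\cdot\big((A-I)\nabla(\chi\Psi_{T_0})\big)+(a_0\chi-\Delta\chi)\Psi_{T_0}-2\nabla\chi\cdot\nabla\Psi_{T_0}.
\]
The spectral theorem and coercivity give $\int_0^\infty\|e^{-t\A}f\|^2\intd t=\frac12\|\A^{-1/2}f\|^2\lesssim\|f\|_{H^{-1}}^2$. We apply Duhamel's formula, use $|A-I|+|\nabla\chi|\lesssim|x|^\gamma$, and rescale:
\[
\|e\|_{L^2((0,T)\times\Omega)}\lesssim\int_0^\infty\|F\|_{H^{-1}}\intd t\lesssim T_0^{\gamma/2}\int_0^\infty\Big(\big\||x|^\gamma\nabla\Psi\big\|_{L^2(\R^d)}+\|\Psi\|_{L^2(\R^d)}\Big)\intd t .
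\]
By \eqref{eq:crude}, the last integrand is at most $e^{KW}(1+t)^{-1-d/4}$. So $\|e\|\le e^{KW}T_0^{\gamma/2}$.

It remains to compare $1_{(0,T)\times\omega}\,\chi\Psi_{T_0}$ with $1_P\Psi_{T_0}$. The set $Z=\{\chi1_\omega\ne1_P\}$ satisfies $|Z\cap\{|x|<r\}|\lesssim r^{d+\gamma}$ for all $r>0$. Hence $\int_Ze^{-2c|x|^2/r^2}\intd x\lesssim r^{d+\gamma}$. With $r^2=T_0+t$, estimate \eqref{eq:crude} yields
\[
\int_0^\infty\!\!\int_Z\Psi_{T_0}^2\intd x\intd t\le e^{KW}T_0^{\gamma/2},\qquad\int_T^\infty\!\!\int_{\R^d}\Psi_{T_0}^2\intd x\intd t\le e^{KW}T_0^{1+d/2}.
\]
The three bounds together prove the claim.
\end{proof}

\begin{theorem}[Full versus partial observation]\label{thm:region}
Let $\A$ and $C$ be as in this subsection and $\Uad=H$. There are $c,\alpha_0>0$ such that the following holds for all $\alpha\le\alpha_0$, $N\ge1$ and $0<\varepsilon\le1$.
\begin{enumerate}[label=(\roman*)]
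\item If $\omega=\Omega$, then $R_N\ge1+cL/N$ and $N_\varepsilon\asymp L/\varepsilon$.
\item If $\omega$ has a regular edge, then $R_N\ge1+cL^2/N$ and $N_\varepsilon\asymp L^2/\varepsilon$.
\end{enumerate}
The constants depend on $\A$, $\Omega$, $\omega$ and $T$.
\end{theorem}
\begin{proof}
The upper bound for $N_\varepsilon$ in (i) follows from Theorem~\ref{thm:full} with $h\le\varepsilon/4$. In (ii) it follows from Theorem~\ref{thm:upper} with $m=\lceil8/\varepsilon\rceil$ and $n\asymp L^2$ such that $\kappa\le1$. It remains to prove the lower bounds for $R_N$, which imply those for $N_\varepsilon$.

(i) The min--max principle gives $\lambda_k\asymp k^{2/d}$, so the ratios $\lambda_{k+1}/\lambda_k$ are bounded. Hence $[1/T,\alpha^{-1/2}]$ contains $n\asymp L$ eigenvalues $\lambda_1',\dots,\lambda_n'$ with $\lambda_{i+1}'\ge4\lambda_i'$. With the corresponding normalized eigenfunctions $\psi_i'$, put $Va=2\sum_ia_i\sqrt{\lambda_i'}\,\psi_i'$. Then $\|SVa\|_{L^2}\ge|a|$, we may take $\eta^2=4\alpha^{1/2}$, and
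\[
\Gamma^2\le4\sum_{i,j}\frac{\sqrt{\lambda_i'\lambda_j'}}{\lambda_i'+\lambda_j'}\le4\sum_{i,j}2^{-|i-j|}\le12n .
\]
Lemma~\ref{lem:info}~(i) gives $R_N\ge1+n/(13N)$ for small $\alpha$.

(ii) With $K$ from Lemma~\ref{lem:transfer}, let $W$ be the largest odd integer with $e^{KW}\le\alpha^{-\gamma/32}$. Thus $W\asymp L$. For a constant $Q\ge1$ put
\[
n=\Big\lfloor\frac{WL}{4Q}\Big\rfloor\asymp L^2,\qquad T_i=\alpha^{1/2}e^{iQ/W}\in[\alpha^{1/2},\alpha^{1/4}],\quad i=1,\dots,n .
\]
By \eqref{eq:local} and the substitution $s=W\log(t/\sqrt\alpha)$,
\[
\int_0^\infty\|\Psi_{T_i}\|_P\|\Psi_{T_j}\|_P\intd t\lesssim\int_\R\frac{\mathrm ds}{(1+|s-iQ|)^{5/4}(1+|s-jQ|)^{5/4}}\lesssim(1+Q|i-j|)^{-5/4},
\]
with constants independent of $Q$. Fix $Q$ so large that, for each $i$, the left sides sum over $j\ne i$ to at most $1/2$. For $j=i$ the left side equals one. Therefore
\[
\int_0^\infty\Big\|\sum_ia_i\Psi_{T_i}\Big\|_P^2\intd t\ge\frac{|a|^2}2,\qquad\int_0^\infty\Big(\sum_i\|\Psi_{T_i}\|_P\Big)^2\intd t\le\frac{3n}2 .
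\]
Let $v_i$ be given by Lemma~\ref{lem:transfer} for $T_0=T_i$. Then $\alpha\|v_i\|^2\le\alpha^{1/4}$, and $Sv_i$ differs from $1_P\Psi_{T_i}$ by at most $\alpha^{\gamma/32}$ in norm. For $Va=2\sum_ia_iv_i$ and small $\alpha$, we obtain
\[
\|SVa\|_{L^2}\ge2\big(2^{-1/2}-\sqrt n\,\alpha^{\gamma/32}\big)|a|\ge|a|,\qquad\Gamma\le2\big(\sqrt{3n/2}+n\alpha^{\gamma/32}\big)\le3\sqrt n .
\]
We may take $\eta^2=4n\alpha^{1/4}$, so $\eta n\to0$. Lemma~\ref{lem:info}~(i) gives $R_N\ge1+n/(10N)$ for small $\alpha$ and all $N\ge1$.
\end{proof}

\section{Conclusion and outlook}
For the linear systems of Section~\ref{sec:lower}, we have determined how many measurement times 4D-var needs when the data is only known to be square integrable. The order is $L/\varepsilon$ for full observation and $L^2/\varepsilon$ for a subdomain with a regular edge. A single sensor satisfying \eqref{eq:S} has a sharp threshold at $L^2/(2\pi^2\beta)$. Grids drawn in advance attain these bounds, so adaptivity improves neither the orders nor the threshold. This is a statement about the worst case. Refinement as in \cite{GM} may still help when more is known about the data.

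Several questions remain open. Theorem~\ref{thm:threshold} encloses the ratio above the threshold but does not identify its limit, and the leading constants in Theorem~\ref{thm:region} are not determined. We have not optimized the constant $c_0$ or tested the grids numerically. For nonlinear models we have proved only an upper bound, and it concerns global minimizers. Partial observation with coefficients that are not analytic in time is not covered.

\begin{thebibliography}{99}\small
\bibitem{AHP} A.~Aldroubi, L.~X.~Huang, A.~Petrosyan, Frames induced by the action of continuous powers of an operator, J. Math. Anal. Appl. 478 (2019).
\bibitem{An} J.-E.~Andersson, Optimal quadrature of $H^p$ functions, Math. Z. 172 (1980).
\bibitem{Avron} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker, A.~Zandieh, A universal sampling method for reconstructing signals with simple Fourier transforms, arXiv:1812.08723.
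\bibitem{Ba} N.~S.~Bakhvalov, On the approximate calculation of multiple integrals (1959), English translation in J. Complexity 31 (2015).
\bibitem{Bar} J.~Baranowski, Beyond observability: sharp sample bounds for minimax state reconstruction, arXiv:2610.26326.
\bibitem{BO} E.~Burman, L.~Oksanen, Data assimilation for the heat equation using stabilized finite element methods, arXiv:1609.05107.
\bibitem{CP} X.~Chen, E.~Price, Active regression via linear-sample sparsification, Conference on Learning Theory, 2019.
\bibitem{CM} A.~Cohen, G.~Migliorati, Optimal weighted least-squares methods, SMAI J. Comput. Math. 3 (2017).
\bibitem{CF} P.~Constantin, C.~Foias, Navier--Stokes Equations, University of Chicago Press, 1988.
\bibitem{CrP} R.~Cranley, T.~N.~L.~Patterson, Randomization of number theoretic methods for multiple integration, SIAM J. Numer. Anal. 13 (1976).
\bibitem{DSW} W.~Dahmen, R.~Stevenson, J.~Westerdiep, Accuracy controlled data assimilation for parabolic problems, arXiv:2105.05836.
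\bibitem{DC} M.~Dolbeault, M.~A.~Chkifa, Randomized least-squares with minimal oversampling and interpolation in general spaces, arXiv:2306.07435.
\bibitem{FT} C.~Foias, R.~Temam, Some analytic and geometric properties of the solutions of the evolution Navier--Stokes equations, J. Math. Pures Appl. 58 (1979).
\bibitem{Gajjar} A.~Gajjar, S.~Kumar, A.~Makkar, C.~Musco, Y.~Zhou, Improved leverage score sampling for constrained active linear regression, arXiv:2611.23801.
\bibitem{GM} C.~Gr\"a\ss le, J.~Marquardt, A time adaptive optimal control approach for 4D-var data assimilation problems governed by parabolic PDEs, arXiv:2407.20866.
\bibitem{GK} L.~Grubi\v si\'c, D.~Kressner, On the eigenvalue decay of solutions to operator Lyapunov equations, Systems Control Lett. 73 (2014).
\bibitem{Op} M.~R.~Opmeer, Decay of singular values of the Gramians of infinite-dimensional systems, European Control Conference, 2015.
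\bibitem{TM} H.~Takahasi, M.~Mori, Double exponential formulas for numerical integration, Publ. Res. Inst. Math. Sci. 9 (1974).
\bibitem{TNW} L.~N.~Trefethen, Y.~Nakatsukasa, J.~A.~C.~Weideman, Exponential node clustering at singularities for rational approximation, quadrature, and PDEs, arXiv:2007.11828.
\bibitem{Wi} H.~Widom, Hankel matrices, Trans. Amer. Math. Soc. 121 (1966), 1--35.
\bibitem{Wu} J.~Wu, Universal weighted sampling of positive and normal operator orbits, arXiv:2610.11888.
\end{thebibliography}

\end{document}
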